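\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Xs}{\mathcal{X}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Is}{\mathcal{I}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bmin}{\beta^{\pi}_{\min}}
\newcommand{\Fis}{\widehat{F}_{\mathrm{IS}}}
\newcommand{\Fisc}{\widehat{F}_{\mathrm{ISc}}}
\newcommand{\Fwis}{\widehat{F}_{\mathrm{WIS}}}
\newcommand{\Fdr}{\widehat{F}_{\mathrm{DR}}}
\newcommand{\Fdrc}{\widehat{F}_{\mathrm{DRc}}}
\DeclareMathOperator*{\argmax}{argmax}

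\title{A Coupling Proof of Uniform Concentration for\\ Risk-Aware Policy Learning in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wan, Li and Wu (2026) on risk-aware offline policy learning. The theorem bounds the sup-norm error of an importance sampling estimator of the reward distribution, uniformly over a policy class and with no overlap assumption. We couple each logged reward with the reward that the target policy would have received. Once these counterfactual rewards are fixed and sorted, the error due to importance weighting is a centered random walk, to which Doob's inequality applies directly. The remaining stochastic error contains no weights. This one argument gives the single-policy and uniform bounds, in both Hoeffding and Bernstein form, with constants no larger than the original ones. The bounds for the weighted and doubly robust estimators, and the suboptimality guarantee for pessimistic learning, follow in a few lines each.
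\end{abstract}

\section{Introduction}

Decision rules in medicine, finance and online services are often chosen from logged data, and their bad outcomes can matter as much as their average reward. A general way to account for this is to estimate the cumulative distribution function (CDF) $F^\pi$ of the reward under each candidate policy $\pi$, and then apply a risk functional to the estimate \citep{chandak2021,huang2021}. The logs may cover some policies well and others hardly at all. A learner therefore needs error bounds that hold for all policies at once and adapt to the coverage of each.

\citet{wan2026} proved such bounds. Their main theorem (Theorem~2 there) concerns the clipped importance sampling (IS) estimator built from $n$ samples, and a class $\Pi$ of $K$-action policies with Natarajan dimension $d_\Pi$. It states that, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
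\begin{equation}\label{eq:wlw}
\|\Fisc^\pi-F^\pi\|_\infty\le(\sigma_\pi+2)\sqrt{\frac8n\Bigl[\log\frac{20}{\delta}+d_\Pi\log(nK^2)\Bigr]}+r_\pi .
\end{equation}
Here $\sigma_\pi$ measures the inverse propensities of $\pi$ on the sample, and $r_\pi$ is the fraction of samples at which its propensity is zero. Their Theorem~1 gives Hoeffding and Bernstein versions for one policy, with no $\log n$ term.

The original proof conditions on the contexts, which leaves the weights and the order of the rewards random together. A first symmetrization, followed by a reflection inequality, handles this weighted process. Its conditional mean is an average of conditional CDFs, which is handled by a second symmetrization and a limit of step-function approximations. A third symmetrization, for tail probabilities at a data-dependent policy, gives uniformity over $\Pi$. These steps are Lemmas B.1--B.3, C.1 and C.3 of that paper.

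We condition on more. Let $Z_i^\pi$ be the reward that sample $i$ would have received under $\pi$, and let $w_i^\pi$ be its importance weight. When all propensities are positive,
\[
\Fis^\pi(t)-F^\pi(t)
=\underbrace{\frac1n\sum_{i=1}^n(w_i^\pi-1)\ind\{Z_i^\pi\le t\}}_{\text{weighting error}}
+\underbrace{\frac1n\sum_{i=1}^n\ind\{Z_i^\pi\le t\}-F^\pi(t)}_{\text{sampling error}} .
\]
Given the contexts and the $Z_i^\pi$, the order of the rewards is fixed, while the variables $w_i^\pi-1$ remain independent and centered. The weighting error is thus already a random walk in $t$. The sampling error is that of an ordinary empirical CDF. Zero propensities add only a term between $0$ and $r_\pi$.

Our contributions are the following. First, we use this identity to prove Theorems 1 and 2 of \citet{wan2026} together. The weights are never symmetrized, and the Hoeffding and Bernstein forms come from the same calculation. The sampling error takes one standard symmetrization, which already covers the whole class. No approximation or data-dependent choice of policy is needed. Second, the same two estimates give their Theorems 3 and 4, on the weighted IS (WIS) and doubly robust (DR) estimators, and their Corollary~4.1 on suboptimality. For WIS, the case distinction and the correction factors in the original statement disappear. Beyond Jensen's and Markov's inequalities, the concentration proofs quote only Doob's inequality, two scalar moment generating function bounds and Natarajan's counting lemma. In particular, they do not quote the Dvoretzky--Kiefer--Wolfowitz (DKW) or Vapnik--Chervonenkis inequalities. The minimax lower bound of \citet{wan2026} is a separate result, which we do not revisit.

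\subsection{Related Works}

\paragraph{Off-policy distribution estimation.}
\citet{huang2021} proved DKW-type bounds for IS and DR estimators of a single policy with bounded weights. \citet{jin2025} showed that, for the expected reward, pessimism makes overlap for the optimal policy sufficient. The estimators, the learning rule and the form of the bounds studied here are all due to \citet{wan2026}. Related DKW inequalities cover i.i.d.\ monotone functions with values in $[0,1]$ \citep{nguyen2024} and weighted empirical CDFs under covariate shift \citep{pournaderi2024}.

\paragraph{Origins of the proof ingredients.}
The counterfactual rewards are potential outcomes \citep{rubin1974}, constructed here by the quantile transform. Splitting an inverse-probability-weighted error into a design part and a population part is standard in survey sampling; see \citet{boistard2017} for CDFs and \citet{clemencon2016} for learning bounds. Sorting a symmetrized empirical CDF into partial sums is classical \citep{pollard1984}, and is used by \citet{huang2021}, \citet{leqi2022} and \citet{wan2026}. \citet{laghuvarapu2026} apply Doob's inequality after symmetrizing a CDF with fixed weights. Our bound on the sampling error follows this tradition, with the symmetrization of \citet[Lemma~2.3.1]{vdvw1996}. The integral representation in Lemma~\ref{lem:max} is an exact form of the step-function approximation of \citet{wan2026}. What we add is the observation that, after coupling, the centered importance weights can themselves serve as the steps of the walk, and that all the bounds above follow from this.

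\section{Preliminaries}

We use the setting and most of the notation of \citet{wan2026}.

\paragraph{Contextual bandit.}
The data are i.i.d.\ triples $(X_i,A_i,Y_i)$, $i\in[n]$. The context $X_i$ takes values in $\Xs$. Given $X_i$, the action $A_i$ is drawn from a set $\As$ of size $K$ with known probabilities $\beta(X_i,\cdot)$, some of which may be zero. Given both, the reward $Y_i\in\Rb$ has CDF $G(\cdot\mid X_i,A_i)$. Rewards may be unbounded and may have atoms.

\paragraph{Policies and risk functionals.}
A policy is a map $\pi:\Xs\to\As$. We abbreviate $\beta(x,\pi(x))$ to $\beta(x,\pi)$ and $G(t\mid x,\pi(x))$ to $G(t\mid x,\pi)$. The reward CDF of $\pi$ is $F^\pi(t)\coloneqq\Eb\,G(t\mid X_1,\pi)$. Its value is $\rho_\pi\coloneqq\rho(F^\pi)$, where the risk functional $\rho$ satisfies
\[
|\rho(F_1)-\rho(F_2)|\le L\|F_1-F_2\|_\infty .
\]
Estimated CDFs need not have limits $0$ and $1$, so we take $\rho$ to be defined and $L$-Lipschitz on all nondecreasing $[0,1]$-valued functions. Such an extension always exists \citep{mcshane1934}. We write $\pi^*$ for a maximizer of $\rho_\pi$ over the class $\Pi$. As usual, the maximizers we name are assumed to exist, and suprema over $\Pi$ are assumed measurable.

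\paragraph{Policy class complexity.}
The Natarajan dimension $d_\Pi$, assumed finite, is the largest $m$ for which there are $m$ contexts, with two distinct actions attached to each, such that $\Pi$ realizes all $2^m$ choices among them. We use it only through the lemma of \citet{natarajan1989}; see also \citet[Lemma~29.4]{ssbd2014}. For all $x_1,\dots,x_n\in\Xs$,
\begin{equation}\label{eq:N}
\bigl|\{(\pi(x_1),\dots,\pi(x_n)):\pi\in\Pi\}\bigr|\le N\coloneqq(nK^2)^{d_\Pi}.
\end{equation}
A class with one policy has $d_\Pi=0$ and $N=1$.

\section{Estimators and the Pessimistic Learning Rule}

This section recalls the procedures of \citet{wan2026} to which the theorems apply.

\subsection{Offline Distribution Estimation}

For a policy $\pi$, let
\[
\Is_\pi\coloneqq\{i:\beta(X_i,\pi)>0\},\qquad
r_\pi\coloneqq1-\frac{|\Is_\pi|}{n},\qquad
w_i^\pi\coloneqq\frac{\ind\{A_i=\pi(X_i)\}}{\beta(X_i,\pi)}\quad(i\in\Is_\pi).
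\]

\paragraph{IS estimator.}
Each sample outside $\Is_\pi$ contributes the constant $1$:
\[
\Fis^\pi(t)\coloneqq\frac1n\sum_{i\in\Is_\pi}w_i^\pi\ind\{Y_i\le t\}+r_\pi,
\qquad \Fisc^\pi\coloneqq\min\{\Fis^\pi,1\}.
\]

\paragraph{WIS estimator.}
With $W_\pi\coloneqq|\Is_\pi|^{-1}\sum_{i\in\Is_\pi}w_i^\pi$, let
\[
\Fwis^\pi(t)\coloneqq\frac1{nW_\pi}\sum_{i\in\Is_\pi}w_i^\pi\ind\{Y_i\le t\}+r_\pi .
\]
If there is no positive weight, we read the first term as zero.

\paragraph{DR estimator.}
Let $\bar G(\cdot\mid x,a)$ be a fixed family of CDFs modeling $G$, and write $\bar G_i^\pi\coloneqq\bar G(\cdot\mid X_i,\pi)$. The original proof also treats the model as fixed; a model fitted on independent data is covered by conditioning. Let
\[
\Fdr^\pi(t)\coloneqq\frac1n\sum_{i=1}^n\bar G_i^\pi(t)+\frac1n\sum_{i\in\Is_\pi}w_i^\pi\bigl[\ind\{Y_i\le t\}-\bar G_i^\pi(t)\bigr],
\]
and let $\Fdrc^\pi(t)$ be $\sup_{s\le t}\Fdr^\pi(s)$ clipped to $[0,1]$.

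\subsection{Pessimistic Policy Selection}

Given one of these estimators $\widehat F^\pi$ and a radius $R(\pi)$, the learner outputs
\begin{equation}\label{eq:rule}
\widetilde\pi\in\argmax_{\pi\in\Pi}\ \bigl\{\rho(\widehat F^\pi)-LR(\pi)\bigr\}.
\end{equation}
The standard argument for pessimism \citep{jin2025,wan2026} reduces its analysis to concentration.

\begin{proposition}\label{prop:pess}
If $\|\widehat F^\pi-F^\pi\|_\infty\le R(\pi)$ for all $\pi\in\Pi$, then $\rho_{\pi^*}-\rho_{\widetilde\pi}\le2LR(\pi^*)$.
\end{proposition}
\begin{proof}
By the Lipschitz property and \eqref{eq:rule},
\[
\rho_{\widetilde\pi}\ge\rho(\widehat F^{\widetilde\pi})-LR(\widetilde\pi)\ge\rho(\widehat F^{\pi^*})-LR(\pi^*)\ge\rho_{\pi^*}-2LR(\pi^*).\qedhere
\]
\end{proof}

\section{Theoretical Results}\label{sec:results}

Each theorem below implies the theorem of \citet{wan2026} with the same number. The bounds involve
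\[
\sigma_\pi^2\coloneqq\frac1n\sum_{i\in\Is_\pi}\frac1{\beta(X_i,\pi)^2},\qquad
(\sigma_\pi')^2\coloneqq\frac1n\sum_{i\in\Is_\pi}\frac1{\beta(X_i,\pi)},\qquad
\bmin\coloneqq\min_{i\in\Is_\pi}\beta(X_i,\pi),
\]
where $\bmin=\infty$ if $\Is_\pi$ is empty. Throughout, $\delta\in(0,1)$.

\subsection{Concentration for a Single Policy}

\begin{theorem}\label{thm:single}
Let $\pi$ be a fixed policy and $\ell_0\coloneqq\log(8/\delta)$. With probability at least $1-\delta$,
\[
\|\Fisc^\pi-F^\pi\|_\infty\le\sqrt{\frac{8\ell_0}{n}}
+\min\Biggl\{\sigma_\pi\sqrt{\frac{\ell_0}{n}},\ 2\sigma_\pi'\sqrt{\frac{\ell_0}{n}}+\frac{2\ell_0}{3n\bmin}\Biggr\}+r_\pi .
\]
\end{theorem}

The two original bounds are obtained by raising the coefficients $1$ and $2$ of $\sigma_\pi$ and $\sigma_\pi'$ to $\sqrt8$. Theorem~\ref{thm:single} needs no proof of its own, because it is exactly the case $\Pi=\{\pi\}$ of the next theorem.

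\subsection{Uniform Concentration}

Let $\ell\coloneqq\log(8N/\delta)$ and $\Lambda\coloneqq\log(20N/\delta)$, so that $\Lambda$ is the bracket in \eqref{eq:wlw}. For $z>0$, define
\[
b_\pi(z)\coloneqq\min\Biggl\{\sigma_\pi\sqrt{\frac{z}{2n}},\ \sigma_\pi'\sqrt{\frac{2z}{n}}+\frac{z}{3n\bmin}\Biggr\}.
\]
This is the smaller of the Hoeffding and Bernstein radii, given the contexts, for the scalar $\frac1n\sum_{i\in\Is_\pi}(w_i^\pi-1)$. We will show that it also controls the whole weighting error.

\begin{theorem}\label{thm:is}
With probability at least $1-\delta$, for all $\pi\in\Pi$,
\begin{equation}\label{eq:is}
\|\Fisc^\pi-F^\pi\|_\infty\le\sqrt{8\ell/n}+b_\pi(2\ell)+r_\pi .
\end{equation}
In particular, \eqref{eq:wlw} holds on the same event.
\end{theorem}

Appendix~\ref{app:is} contains the proof. The last assertion follows from $b_\pi(2\ell)\le\sigma_\pi\sqrt{\ell/n}$ and $\ell\le\Lambda$. Normalizing the weights costs one more copy of the weighting error.

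\begin{theorem}\label{thm:wis}
With probability at least $1-\delta$, for all $\pi\in\Pi$,
\[
\|\Fwis^\pi-F^\pi\|_\infty\le\min\bigl\{1,\ \sqrt{8\ell/n}+2b_\pi(2\ell)+r_\pi\bigr\}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:wis}. Since $2\le\sqrt8$, the bound is still at most the right side of \eqref{eq:wlw}. The original WIS radius depends on an auxiliary quantity $\eta_\pi\ge0$. It equals $1$ if $\eta_\pi\ge1$. Otherwise it is the right side of \eqref{eq:wlw}, with $\sigma_\pi$ increased to $\sigma_\pi/(1-\eta_\pi)$ and a nonnegative term added. Theorem~\ref{thm:wis} implies the original bound in both cases.

\begin{theorem}\label{thm:dr}
Let $\ell'\coloneqq\log(16N/\delta)$ and $\bar r_\pi\coloneqq\bigl\|\frac1n\sum_{i\notin\Is_\pi}[\bar G_i^\pi-G(\cdot\mid X_i,\pi)]\bigr\|_\infty$. With probability at least $1-\delta$, for all $\pi\in\Pi$,
\[
\|\Fdrc^\pi-F^\pi\|_\infty\le4\sqrt{\ell'/n}+2b_\pi(\ell')+\bar r_\pi .
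\]
\end{theorem}

This is proved in Appendix~\ref{app:dr}. As $\ell'\le\Lambda$, the bound is at most the original radius $2(\sigma_\pi+1)\sqrt{8\Lambda/n}+\bar r_\pi$. It is also at most
\begin{equation}\label{eq:drB}
2(\sigma_\pi'+1)\sqrt{\frac{8\Lambda}{n}}+\frac{2\ell'}{3n\bmin}+\bar r_\pi ,
\end{equation}
which is the radius that \citet{wan2026} use to prove their suboptimality bound. We recover that bound with the same constant in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sub}
Assume that $\inf_x\beta(x,\pi^*)\ge\beta_{\inf}>0$ and $\Lambda\le c_0n\beta_{\inf}$. Define $\widetilde\pi$ by \eqref{eq:rule}, using either $\Fisc^\pi$ with the radius in \eqref{eq:is} or $\Fdrc^\pi$ with the radius \eqref{eq:drB}. With probability at least $1-\delta$,
\[
\rho_{\pi^*}-\rho_{\widetilde\pi}\le8\Bigl(4\sqrt2+\frac{\sqrt{c_0}}3\Bigr)L\sqrt{\frac{d_\Pi\log(nK^2)\,\log(20/\delta)}{n\beta_{\inf}}}.
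\]
\end{corollary}

\begin{remark}
The term $\bar r_\pi$ involves the unknown $G$. The corollary and its proof are unchanged if $\bar r_\pi$ is replaced in \eqref{eq:drB} by its observable upper bound $r_\pi$.
\end{remark}

\section{Conclusion}

Conditioning on counterfactual rewards separates the importance weights from the order of the rewards. The weighting error then obeys the Chernoff bounds of a scalar sum, up to a factor of $3$ in probability, and the sampling error is an unweighted empirical process. This accounts for all four concentration theorems of \citet{wan2026}. The argument needs the logged actions to be conditionally independent, because it reorders the samples. It does not directly cover adaptively collected data.

\appendix

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Theorems~\ref{thm:single} and~\ref{thm:is}}\label{app:is}

\begin{proof}
\emph{Step I: Coupling.}
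The claims depend only on the law of the data, so we may generate the rewards as follows. Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $(0,1)$ and independent of all contexts and actions. Writing $G^{-1}$ for the conditional quantile function, set
\[
Y_i\coloneqq G^{-1}(U_i\mid X_i,A_i),\qquad
Z_i^\pi\coloneqq G^{-1}(U_i\mid X_i,\pi(X_i)),\qquad
H_i^\pi(t)\coloneqq\ind\{Z_i^\pi\le t\}.
\]
Then $\Eb H_i^\pi(t)=F^\pi(t)$. The weight $w_i^\pi$ vanishes unless $A_i=\pi(X_i)$, and in that case $Y_i=Z_i^\pi$. Hence $w_i^\pi\ind\{Y_i\le t\}=w_i^\pi H_i^\pi(t)$ for $i\in\Is_\pi$.

\emph{Step II: Decomposition.}
It follows that
\begin{equation}\label{eq:dec}
\Fis^\pi-F^\pi
=\underbrace{\frac1n\sum_{i\in\Is_\pi}(w_i^\pi-1)H_i^\pi}_{\eqqcolon B^\pi[H]}
+\underbrace{\frac1n\sum_{i=1}^n(H_i^\pi-F^\pi)}_{\eqqcolon D^\pi[H]}
+\frac1n\sum_{i\notin\Is_\pi}(1-H_i^\pi).
\end{equation}
The last term lies in $[0,r_\pi]$. By Lemmas~\ref{lem:weight} and~\ref{lem:sample} below, the event
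\begin{equation}\label{eq:event}
\|B^\pi[H]\|_\infty\le b_\pi(2\ell)\quad\text{and}\quad\|D^\pi[H]\|_\infty\le\sqrt{8\ell/n}\qquad\text{for all }\pi\in\Pi
\end{equation}
fails with probability at most $6Ne^{-2\ell}+6Ne^{-\ell}\le\frac{6}{64}\delta+\frac68\delta<\delta$. On this event, \eqref{eq:is} holds for $\Fis^\pi$, and clipping at $1$ cannot increase the error. This proves Theorem~\ref{thm:is}. Taking $\Pi=\{\pi\}$ gives Theorem~\ref{thm:single}.
\end{proof}

The two lemmas hold for any array of the form
\begin{equation}\label{eq:array}
H_i^\pi(t)=h\bigl(t\mid X_i,U_i,\pi(X_i)\bigr),
\end{equation}
where $h$ is a fixed measurable function that is a CDF in $t$. Policies that agree on $X_1,\dots,X_n$ have the same $H_i^\pi$, $\Is_\pi$, $w_i^\pi$ and $b_\pi$. Given the contexts, \eqref{eq:N} therefore leaves at most $N$ distinct cases for these quantities.

\begin{lemma}[Weighting error]\label{lem:weight}
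For any array \eqref{eq:array} and any $z>0$,
\[
\Pb\bigl(\exists\pi\in\Pi:\|B^\pi[H]\|_\infty>b_\pi(z)\bigr)\le6Ne^{-z}.
\]
\end{lemma}

\begin{proof}
Condition throughout on $(X_i,U_i)_{i\le n}$. The $H_i^\pi$ are now fixed, and the $A_i$ are independent with laws $\beta(X_i,\cdot)$. Fix a sign $s\in\{-1,1\}$ and a policy $\pi$. We may assume $\Is_\pi\ne\emptyset$, since otherwise $B^\pi[H]=0$.

The variables $\xi_i\coloneqq s(w_i^\pi-1)$, $i\in\Is_\pi$, are independent and centered. Each lies in an interval of length $1/\beta(X_i,\pi)$, and satisfies $\Eb\xi_i^2\le1/\beta(X_i,\pi)$ and $|\xi_i|\le1/\bmin$. Let $M\coloneqq\sup_t\sum_i\xi_iH_i^\pi(t)$. Lemmas~\ref{lem:max} and~\ref{lem:mgf} give
\[
\Eb e^{\lambda M}\le3\,\Eb e^{\lambda\sum_i\xi_i}\le3\exp\Bigl(\frac{v\lambda^2}{2(1-c\lambda)}\Bigr)\qquad(\lambda>0,\ c\lambda<1)
\]
for both $(v,c)=(n\sigma_\pi^2/4,\,0)$ and $(v,c)=\bigl(n(\sigma_\pi')^2,\,1/(3\bmin)\bigr)$. Markov's inequality with $\lambda=\bigl(c+\sqrt{v/(2z)}\bigr)^{-1}$ yields
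\[
\Pb\bigl(M>\sqrt{2vz}+cz\bigr)\le3e^{-z}.
\]
Both thresholds are fixed under the conditioning, and the smaller one is $nb_\pi(z)$. Take a union bound over the two signs and the at most $N$ cases for $\pi$, and remove the conditioning.
\end{proof}

\begin{lemma}[Sampling error]\label{lem:sample}
For any array \eqref{eq:array} with $\Eb H_i^\pi=F^\pi$ and any $z>0$,
\[
\Pb\Bigl(\sup_{\pi\in\Pi}\|D^\pi[H]\|_\infty>\sqrt{8z/n}\Bigr)\le6Ne^{-z}.
\]
\end{lemma}

\begin{proof}
Build $\widetilde H_i^\pi$ from an independent copy of $(X_i,U_i)_{i\le n}$, and let $\varepsilon_i$ be i.i.d.\ uniform signs, independent of both samples. Put $T\coloneqq\sup_{\pi,t}\sum_i\varepsilon_iH_i^\pi(t)$. For $s\in\{-1,1\}$ and $\lambda>0$,
\begin{align*}
\Eb\exp\Bigl(\lambda\sup_{\pi,t}\,s\sum_i[H_i^\pi(t)-F^\pi(t)]\Bigr)
&\le\Eb\exp\Bigl(\lambda\sup_{\pi,t}\sum_i\varepsilon_i[H_i^\pi(t)-\widetilde H_i^\pi(t)]\Bigr)\\
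&\le\Eb e^{2\lambda T}\le3N(\cosh2\lambda)^n\le3Ne^{2n\lambda^2}.
\end{align*}
The first step uses Jensen's inequality and the fact that swapping any sample with its copy preserves the joint law. The second bounds the supremum by a sum of two variables distributed as $T$, and uses $e^{a+b}\le(e^{2a}+e^{2b})/2$. The third conditions on $(X_i,U_i)_{i\le n}$, bounds the maximum over the at most $N$ cases for $\pi$ by a sum, and applies Lemma~\ref{lem:max} with $\xi_i=2\lambda\varepsilon_i$ to each term. Markov's inequality at the threshold $\sqrt{8nz}$, with $\lambda=\sqrt{z/(2n)}$, now gives $3Ne^{-z}$ for each sign $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wis}}\label{app:wis}

\begin{proof}
If there is no positive weight, then $\Fwis^\pi=\Fis^\pi$. Otherwise,
\[
\|\Fwis^\pi-\Fis^\pi\|_\infty
=\Bigl|\frac1{W_\pi}-1\Bigr|\,\frac1n\sum_{i\in\Is_\pi}w_i^\pi
=\Bigl|\frac1n\sum_{i\in\Is_\pi}(w_i^\pi-1)\Bigr|
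=\lim_{t\to\infty}\bigl|B^\pi[H](t)\bigr| .
\]
On the event \eqref{eq:event}, this is at most $b_\pi(2\ell)$. Add the bound for $\|\Fis^\pi-F^\pi\|_\infty$ given by \eqref{eq:dec}. The error is also at most $1$, since $\Fwis^\pi$ takes values in $[0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dr}}\label{app:dr}

\begin{proof}
Keep $H_i^\pi(t)=\ind\{Z_i^\pi\le t\}$ for $i\in\Is_\pi$, but set $H_i^\pi\coloneqq G(\cdot\mid X_i,\pi)$ for $i\notin\Is_\pi$. This array still has the form \eqref{eq:array} and mean $F^\pi$. The array $(\bar G_i^\pi)$ has the form \eqref{eq:array} too. Expanding the definition of the estimator gives
\[
\Fdr^\pi-F^\pi=B^\pi[H]-B^\pi[\bar G]+D^\pi[H]+\frac1n\sum_{i\notin\Is_\pi}\bigl[\bar G_i^\pi-G(\cdot\mid X_i,\pi)\bigr].
\]
Apply Lemma~\ref{lem:weight} to the first two terms with $z=\ell'$, and Lemma~\ref{lem:sample} to the third with $z=2\ell'$. The claimed bound then holds for $\Fdr^\pi$ and all $\pi$, except with probability at most $\frac{12}{16}\delta+\frac{6}{256}\delta<\delta$. Finally, if $\|\Fdr^\pi-F^\pi\|_\infty\le\epsilon$, the monotonicity of $F^\pi$ gives
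\[
F^\pi(t)-\epsilon\le\sup_{s\le t}\Fdr^\pi(s)\le F^\pi(t)+\epsilon,
\]
and clipping to $[0,1]$ preserves these inequalities.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sub}}\label{app:cor}

\begin{proof}
If $d_\Pi=0$, then $\Pi$ has one element and the suboptimality is zero. Otherwise $K\ge2$, so both $d_\Pi\log(nK^2)$ and $\log(20/\delta)$ exceed $1$, and their sum $\Lambda$ is at most twice their product. The overlap assumption gives $r_{\pi^*}=\bar r_{\pi^*}=0$, $1\le\sigma_{\pi^*}'\le\beta_{\inf}^{-1/2}$ and $\beta^{\pi^*}_{\min}\ge\beta_{\inf}$. For either radius, therefore,
\[
R(\pi^*)\le4\sqrt{\frac{8\Lambda}{n\beta_{\inf}}}+\frac{2\Lambda}{3n\beta_{\inf}}
\le2\Bigl(4\sqrt2+\frac{\sqrt{c_0}}3\Bigr)\sqrt{\frac{\Lambda}{n\beta_{\inf}}}.
\]
Combine this with Proposition~\ref{prop:pess} and Theorem~\ref{thm:is} or~\ref{thm:dr}.
\end{proof}

\section{Auxiliary Lemmas}

We use Doob's inequality in the following form \citep[Theorem~4.4.4]{durrett2019}: for $p>1$, a nonnegative submartingale $V_0,\dots,V_m$ satisfies $\Eb\max_kV_k^p\le\bigl(\frac p{p-1}\bigr)^p\,\Eb V_m^p$.

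\begin{lemma}\label{lem:max}
Let $\xi_1,\dots,\xi_m$ be independent, bounded and centered, and let $H_1,\dots,H_m$ be fixed CDFs. Then
\[
\Eb\exp\Bigl(\sup_t\sum_i\xi_iH_i(t)\Bigr)\le3\,\Eb\exp\Bigl(\sum_i\xi_i\Bigr).
\]
\end{lemma}

\begin{proof}
First suppose that $H_i(t)=\ind\{q_i\le t\}$; this case suffices for Theorems~\ref{thm:single}--\ref{thm:wis}. Relabel so that $q_1\le\dots\le q_m$. Every value of $\sum_i\xi_iH_i(t)$ is then a partial sum $S_k=\xi_1+\dots+\xi_k$ with $0\le k\le m$. Doob's inequality with $p=6$, applied to the submartingale $e^{S_k/6}$, gives
\[
\Eb\max_ke^{S_k}\le(6/5)^6\,\Eb e^{S_m}\le3\,\Eb e^{S_m}.
\]
In general, $H_i(t)=\int_0^1\ind\{H_i^{-1}(u)\le t\}\,\mathrm du$, so Jensen's inequality gives
\[
\exp\Bigl(\sup_t\sum_i\xi_iH_i(t)\Bigr)\le\int_0^1\exp\Bigl(\sup_t\sum_i\xi_i\ind\{H_i^{-1}(u)\le t\}\Bigr)\mathrm du .
\]
Take expectations and apply the first case for each $u$.
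\end{proof}

\begin{lemma}[Hoeffding, Bernstein; see {\citealp[Chapter~2]{blm2013}}]\label{lem:mgf}
Let $\xi$ be a centered random variable and $\lambda>0$. If $\xi$ lies in an interval of length $a$, then $\log\Eb e^{\lambda\xi}\le\lambda^2a^2/8$. If $|\xi|\le a$ and $\lambda a<3$, then
\[
\log\Eb e^{\lambda\xi}\le\frac{\lambda^2\,\Eb\xi^2}{2(1-\lambda a/3)}.
\]
\end{lemma}

\end{document}
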